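# Sufficient gene panels for phenotypes that are not known in advance

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Sparse principal component regression ranks genes without consulting the phenotype. One list of genes must therefore serve every phenotype that the $d$ latent factors can produce, whereas a supervised method may choose a new $k$-gene signature for each. We ask how large a single panel must be to predict every such phenotype at least as well as that phenotype's own best $k$-gene signature.

**Results:** The answer is of order $kd$, whatever the number of genes and however they are correlated. For every joint distribution with finite variances, $(4d-1)k$ genes suffice, with no loss in mean squared error, for linear or nonparametric regression. Some distributions require $(2d-1)k$. In the factor model with independent Gaussian errors, the worst-case size lies between $kd+\lfloor d/2\rfloor$ and $kd+3d/2$. In that model the panel can also reproduce any procedure that examines $k$ genes per patient, even if it chooses them adaptively. We give an exchange algorithm that selects a panel from an estimated principal subspace.

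## 1 Introduction

A targeted expression assay is often designed before all of its uses are known. The L1000 platform, for example, measures one fixed set of landmark transcripts across many experiments [20]. Fixing the genes in advance saves effort, but it may cost accuracy, because the genes that best predict survival need not be those that best predict response to a drug.

The same issue arises in the SuffPCR method of Ding, Zentner and McDonald [6]. In their model, $d$ latent factors drive both gene expression and the phenotype. SuffPCR estimates the principal subspace, keeps the genes whose rows in an orthonormal basis are long, and regresses on the resulting components. Apart from tuning, the phenotype enters only at the last step. The practical goal is a signature of perhaps five genes. The theory, however, concerns recovery of all $s$ genes that load on the factors, and $s$ may be in the hundreds.

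This suggests a different target. Call a panel *$k$-sufficient* if, for every phenotype generated by the factors, it predicts at least as well as the best $k$ genes chosen with full knowledge of that phenotype. If each factor drives its own module of genes, such a panel needs $kd$ genes. In general the best signature changes with the phenotype, and every gene may belong to one of them. It is then unclear whether any bound independent of the number of genes is possible.

### 1.1 Recent related work

With independent errors, the closest results come from optimal design. The Kiefer–Wolfowitz theorem [13] gives a design of total weight $kd$ that dominates any $k$ observations. That design uses fractional weights and independent repetitions of the same observation, while a gene can enter a panel only once.

The case $k=1$ is the volumetric spanner problem of Hazan, Karnin and Meka [11]. Bhaskara, Mahabadi and Vakilian [2], building on [15], compute spanners of size $3d$, and their Lemma 3.4 gives size $2d-1$ at an exact local optimum. Removing $k$ spanners in succession, as in the peeling construction of Mahabadi and Vuong [16], yields a $k$-sufficient panel of $(2d-1)k$ genes. We reduce this to $kd+O(d)$, which has the correct leading constant. General spectral rounding [14] would leave an excess of order $d\sqrt k$, even given a suitable fractional design without repetitions.

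For arbitrarily correlated genes, we know of no earlier lossless bound that depends only on $k$ and $d$. Spanners [2, 12] can be applied to the covariances between the factors and sparse combinations of genes. With about $kd$ genes, this guarantees only a fraction of order $1/d$ of the explained variance. Dictionary selection [5] controls the average explained variance over a list of responses, with an approximation factor that depends on sparse eigenvalues of the covariance matrix.

Our proofs borrow three tools. The first is the barrier method of Batson, Spielman and Srivastava [1], in the form for principal submatrices due to Ravichandran [18]. The second is the downweighting of long rows, as in robust scatter estimation [17, 21] and leverage reweighting [4]. The third is the comparison of linear normal experiments [3, 10].

### 1.2 Contributions

1. We prove that $(4d-1)k$ genes always suffice, with no assumption on their dependence. This is optimal up to a factor of $2+1/(2d-1)$.
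2. For the Gaussian factor model with $d\ge2$, we show that the worst-case size is $kd+\Theta(d)$. Correlated errors therefore nearly double the required size, at least, when $k$ and $d$ are large.
3. In the factor model, we show that a panel of this size matches every adaptive $k$-gene procedure, for any type of phenotype and any loss.
4. We give an algorithm whose number of iterations does not depend on the number of genes, with a guarantee for an estimated subspace.

Section 2 explains why thresholding row norms fails and describes the algorithm. Section 3 constructs the examples that give the lower bounds. Section 4 states the theorems, and Section 5 discusses what remains open. The remaining proofs are in the Appendix.

**Notation.** Matrices are bold. We write $\mathbf A\preceq\mathbf B$ when $\mathbf B-\mathbf A$ is positive semidefinite. The $j$th row of $\mathbf A$, as a column vector, is $a_j$. For $S\subseteq[p]=\{1,\dots,p\}$, the symbols $X_S$, $\mathbf A_S$ and $\mathbf K_{SS}$ denote a subvector, a set of rows and a principal submatrix. We abbreviate $T\cup\{j\}$ and $T\setminus\{i\}$ to $T+j$ and $T-i$. We often use the fact that, for $\mathbf H\succ0$, the relations $aa^\top\preceq\mathbf H$ and $a^\top\mathbf H^{-1}a\le1$ are equivalent.

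## 2 Motivation and methodology

Consider $d\ge2$ modules of genes. The genes of module $i$ load equally on factor $i$ and on no other factor. The first $d-1$ modules have $r\ge k$ genes each, and the last has $r+1$. This is essentially the simulation design of [6] with one more gene.

In an orthonormal basis of the principal subspace, the squared row norms are $1/(r+1)$ in the last module and $1/r$ elsewhere. A threshold on these norms either retains all $rd+1$ genes or discards all information about the last factor. Yet $k$ genes from each module are as good as any $k$-gene signature. With $d=3$, $k=5$ and $r=50$, thresholding needs 151 genes where 15 would do.

Euclidean row norms compare a gene with the whole transcriptome. Our method instead compares it with the genes already selected.

### 2.1 Prediction from a panel

Let $X\in\mathbb R^p$ hold the expression measurements and $U\in\mathbb R^d$ the factors. The phenotype is $Y=U^\top\theta+Z$, where $Z$ is independent noise of variance $\sigma_y^2$. The risk of a set $S$ of genes is
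$$R_S(\theta)=\min_b\,\mathbb E\,(Y-b^\top X_S)^2 .$$
A panel $T$ is **$k$-sufficient** if
$$R_T(\theta)\le\min_{|S|\le k}R_S(\theta)\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$
The panel may depend on the distribution of $(X,U)$, but not on $\theta$.

In the Gaussian factor model, $X=\mathbf AU+e$ with independent standard normal vectors $U$ and $e$. Then
$$R_S(\theta)=\sigma_y^2+\theta^\top(\mathbf I+\mathbf M_S)^{-1}\theta,\qquad \mathbf M_S=\sum_{j\in S}a_ja_j^\top , \tag{2}$$
so (1) holds exactly when $\mathbf M_S\preceq\mathbf M_T$ for all $|S|\le k$. The same holds for correlated Gaussian errors, with $\mathbf M_S=\mathbf A_S^\top\mathrm{Cov}(e_S)^{-1}\mathbf A_S$.

It matters that (1) lets the predictor use the whole panel. A panel required to *contain* a nearly optimal signature for each phenotype may need exponentially many genes in $d$. To see this, take $k=1$ and nearly orthogonal unit loadings, as in [2].

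### 2.2 A certificate of sufficiency

Call a matrix $\mathbf H\succeq0$ and weights $c\in[0,1]^p$ an **$\varepsilon$-certificate** for $T$ if
$$k\mathbf H=\varepsilon\mathbf I+\sum_{j\in T}c_ja_ja_j^\top,\qquad c_ja_ja_j^\top\preceq\mathbf H\ \text{ for all } j,\qquad c_j=1\ \text{ for } j\notin T. \tag{3}$$
Each selected gene puts a fraction $c_j$ of its information into a pool, which is divided into $k$ equal shares. One share can replace any discarded gene, or restore any selected one.

**Proposition 1.** *If $T$ has an $\varepsilon$-certificate, then $\mathbf M_S\preceq\mathbf M_T+\varepsilon\mathbf I$ whenever $|S|\le k$.*

Indeed,
$$\mathbf M_S=\sum_{j\in S}(1-c_j)a_ja_j^\top+\sum_{j\in S}c_ja_ja_j^\top\preceq\sum_{j\in T}(1-c_j)a_ja_j^\top+k\mathbf H=\mathbf M_T+\varepsilon\mathbf I .$$

A $0$-certificate remains valid when $(\mathbf A,\mathbf H)$ is replaced by $(\mathbf{AO},\mathbf O^\top\mathbf{HO})$ for any $d\times d$ matrix $\mathbf O$. Thus only the column span of $\mathbf A$ matters, and the strengths of the factors play no part.

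### 2.3 Selecting the panel

For $\mathbf H\succ0$, define
$$\ell_j(\mathbf H)=a_j^\top\mathbf H^{-1}a_j,\qquad c_j(\mathbf H)=\frac1{\max\{1,\ell_j(\mathbf H)\}},\qquad \Psi_T(\mathbf H)=\sum_{j\in T}c_j(\mathbf H)\,a_ja_j^\top .$$
Fix $\varepsilon>0$. For $\kappa>0$, let $\mathbf H_\kappa(T)$ be the positive definite solution of
$$\kappa\mathbf H=\varepsilon\mathbf I+\Psi_T(\mathbf H). \tag{4}$$
This is a regularized Huber-type scatter matrix of the selected rows. Lemma 3 in the Appendix shows that it exists and is unique. The lemma also shows that it maximizes $\operatorname{tr}\mathbf H$ subject to
$$\varepsilon\mathbf I\preceq\kappa\mathbf H\preceq\varepsilon\mathbf I+\sum_{j\in T}c_ja_ja_j^\top,\qquad c_ja_ja_j^\top\preceq\mathbf H,\quad 0\le c_j\le1\quad(j\in T).$$
This is a semidefinite program whose size depends only on $d$ and $|T|$.

> **Algorithm 1** (panel selection)
>
> 1. **Input:** rows $a_1,\dots,a_p$, an integer $k$, a tolerance $\varepsilon>0$, and an integer budget $m\ge(k+\frac32)d-1$.
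> 2. Set $T\leftarrow\emptyset$.
> 3. **While** some $j\notin T$ has $\ell_j(\mathbf H_k(T))>1$:
>    - add one such $j$ to $T$;
>    - if now $|T|=m+1$, remove an $i\in T$ that minimizes $\ell_i(\mathbf H_{k+3/2}(T))$.
> 4. **Return** $T$.

If the algorithm stops, then $\mathbf H=\mathbf H_k(T)$ and $c_j=c_j(\mathbf H)$ form an $\varepsilon$-certificate. The difficulty is to rule out cycling, since each exchange changes the metric. We do so with a potential defined at the intermediate level $\kappa=k+\frac12$.

## 3 Worst-case examples

The examples below are Gaussian, so we can evaluate them exactly through (2).

### 3.1 Independent errors

**Two factors can require $2k+1$ genes.** Choose $\alpha\in(\pi/4,\pi/2)$ with $\sin^2\alpha$ irrational. Take $k$ genes with each of the loadings
$$b_0=(1,0)^\top,\qquad b_\pm=(\cos\alpha,\pm\sin\alpha)^\top .$$
The positive weights $\omega_0=1-\cot^2\alpha$ and $\omega_\pm=1/(2\sin^2\alpha)$ sum to 2 and satisfy $\sum_i\omega_ib_ib_i^\top=\mathbf I$.

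A $k$-sufficient panel has $\mathbf M_T\succeq kb_ib_i^\top$ for each $i$. Hence $\mathbf M_T\succ0$ and
$$\operatorname{tr}\mathbf M_T^{-1}=\sum_i\omega_i\,b_i^\top\mathbf M_T^{-1}b_i\le 2/k .$$
If $|T|=\operatorname{tr}\mathbf M_T\le2k$, the inequality between arithmetic and harmonic means forces $\mathbf M_T=k\mathbf I$. But the second diagonal entry of $\mathbf M_T$ is an integer multiple of $\sin^2\alpha$, so it cannot equal $k$.

For general $d$, place $\lfloor d/2\rfloor$ copies of this example on orthogonal pairs of factors. If $d$ is odd, add $k$ genes with equal loadings on the remaining factor. Each block must be $k$-sufficient separately, so the panel needs $kd+\lfloor d/2\rfloor$ genes.

**A simplex can require $(k+1)d-1$ genes.** Suppose that $d\ge2$ and $k+2=r(d+1)$ for an integer $r$. Take $k$ genes at each unit vertex $b_0,\dots,b_d$ of a centred regular simplex, so that $(b_i^\top b_j)^2=d^{-2}$ for $i\ne j$.

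A panel with fewer than $(k+1)d-1=(d+1)(rd-1)$ genes has $n_j\le rd-2$ genes at some vertex $b_j$. Then
$$b_j^\top\mathbf M_Tb_j=(1-d^{-2})n_j+d^{-2}|T|\le rd-2+\frac{rd-1}{d}=k-\frac1d .$$
The panel therefore fails to dominate the $k$ genes at $b_j$.

Both examples fit the model of [6] with any prescribed positive factor strengths, because invertible changes of the factor coordinates preserve the relations $\mathbf M_S\preceq\mathbf M_T$.

### 3.2 Correlated errors

Let $q=2d-1$. By the Schur–Horn theorem, $\mathbb R^q$ has an orthogonal projector of rank $d$ with constant diagonal. Equivalently, there are unit vectors $b_1,\dots,b_q\in\mathbb R^d$ with $\sum_ib_ib_i^\top=(2-1/d)\mathbf I$.

Put $G_i=b_i^\top U+e_i$, with independent standard normal $e_i$. Split each $G_i$ among $k$ genes:
$$X_{il}=G_i/k+\sqrt d\,\zeta_{il},\qquad l=1,\dots,k .$$
Here each $\zeta_i$ is standard Gaussian on the hyperplane $\sum_l\zeta_{il}=0$, independently of everything else. The $k$ genes of group $i$ together carry information $b_ib_i^\top$.

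Now delete the single gene $(i,l)$. If $k\ge2$, the other genes in its group have equal loadings and exchangeable errors, so their sum carries all their information. After rescaling, that sum is $b_i^\top U$ plus noise of variance $1+dk/(k-1)>d$. The group therefore contributes $\gamma b_ib_i^\top$ with $\gamma<1/d$. If $k=1$, it contributes nothing, and we set $\gamma=0$. For the panel $T$ of all remaining genes,
$$b_i^\top\mathbf M_Tb_i=(2-1/d)-1+\gamma<1 .$$
So $T$ does not dominate group $i$, and all $(2d-1)k$ genes are needed.

## 4 Theoretical guarantees

We use the following assumptions in various combinations.

- **A1.** $(X,U)$ has mean zero and finite variances. Also $Y=U^\top\theta+Z$, where $Z$ has mean zero, has variance $\sigma_y^2$ and is independent of $(X,U)$.
- **A2.** $X=\mathbf AU+e$, where $e\sim\mathrm N_p(0,\mathbf I)$ is independent of $(U,Y)$.
- **A3.** $U\sim\mathrm N_d(0,\mathbf I)$ and $Z$ is Gaussian.
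- **A4.** $\mathbf A=\mathbf V\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The matrix $\mathbf V$ has orthonormal columns and at most $s$ nonzero rows.

A1 puts no restriction on how the genes depend on one another or on $U$. A2 covers unequal error variances once each gene is divided by its error standard deviation. Together, A1–A4 give the factor model of [6], in units of the error standard deviation.

Let $m(k,d)$ be the least integer such that every distribution satisfying A1, for every $p$, has a $k$-sufficient panel of at most that size. Define $m_F(k,d)$ in the same way under A1–A3.

**Theorem 1.** *For all $k,d\ge1$,*
$$(2d-1)k\le m(k,d)\le(4d-1)k .$$
*The same bounds hold if $R_S$ is defined by minimizing over all square-integrable functions of $X_S$.*

**Theorem 2.** *For all $k,d\ge1$,*
$$kd+\lfloor d/2\rfloor\le m_F(k,d)<kd+\tfrac32d .$$
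*If $d+1$ divides $k+2$, then also $m_F(k,d)\ge kd+d-1$.*

Theorem 1 rests on a fact about Hilbert spaces, Lemma 2 in the Appendix. From any finite family of closed subspaces, one can choose at most $4d-1$ whose sum approximates every vector of a given $d$-dimensional space as well as the best member of the family does. The result therefore also applies to pathways, to assay platforms, and to in-sample fits with a fixed design.

Theorem 2 says, for instance, that with three factors some panel of at most 19 genes is as good as every five-gene signature.

In the factor model, sufficiency holds in a much stronger sense. A **$k$-query rule** examines at most $k$ genes of a patient, one at a time, and then reports a decision. It may be randomized, and it may choose each gene using the values already seen. A decision tree of depth $k$ is an example, although the tree as a whole may involve $2^k-1$ genes.

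**Theorem 3.** *Suppose A2 holds. There is a panel $T$ with $|T|<(k+\frac32)d$, depending only on $k$ and the column span of $\mathbf A$, with the following property. For every $k$-query rule, some randomized function of $X_T$ has the same joint distribution with $(U,Y)$ as the decision of that rule, whatever the distribution of $(U,Y)$.*

This is sufficiency in the sense of Blackwell [3]. It covers binary and censored phenotypes, nonlinear dependence on the factors, and every loss function.

The last result allows an estimated subspace.

**Theorem 4.** *Suppose A1–A4 hold. Fix $\widehat{\mathbf V}\in\mathbb R^{p\times d}$ with orthonormal columns, and put*
$$\delta=\|\widehat{\mathbf V}\widehat{\mathbf V}^\top-\mathbf V\mathbf V^\top\|_F,\qquad \eta=\lambda_1\big(2\delta+\sqrt{\varepsilon d}\big).$$
*Apply Algorithm 1 to the rows of $\widehat{\mathbf V}$ with $m=\lfloor(k+\frac32)d\rfloor$. It stops after at most $(m+1)(2k+1)d\log(1+1/\varepsilon)$ iterations, and its output satisfies*
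$$R_T(\theta)\le(1+\eta)^2\min_{|S|\le k}R_S(\theta)\qquad\text{for all }\theta .$$
*Moreover, for every $k$-query rule, some randomized function of $X_T$ reproduces the joint distribution of its decision and $(U,Y)$ to within total variation distance $\eta/2$.*

As in [6], one can obtain $\widehat{\mathbf V}$ by Fantope projection and selection. Let $\mathbf S$ be the sample covariance of $n$ expression profiles. Suppose the penalty $\lambda$ is at least the largest absolute entry of $\mathbf S-\mathrm{Cov}(X)$. By [22, Theorem 3.1], the solution is then within $4s\lambda/\lambda_d^2$ of $\mathbf{VV}^\top$ in Frobenius norm. Its leading $d$ eigenvectors give a nearest rank-$d$ projector, so $\delta\le8s\lambda/\lambda_d^2$.

For fixed factor strengths, $p\to\infty$ and $n\ge\log p$, take $\lambda$ to be a large enough multiple of $\sqrt{\log(p)/n}$, and take $\varepsilon=1/(nd)$. Then $\eta=\mathcal O_P\big(s\sqrt{\log(p)/n}\big)$. These $n$ profiles need no phenotypes.

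Suppose a phenotype is later recorded for $n'>m+1$ new patients. By the standard formula for Gaussian design, least squares on the panel has expected prediction error $R_T(\theta)(n'-1)/(n'-|T|-1)$. This is at most
$$(1+\eta)^2\,\frac{n'-1}{n'-m-1}\,\min_{|S|\le k}R_S(\theta).$$
The number of phenotyped patients needed thus depends on neither $p$ nor $s$.

## 5 Discussion

Choosing genes before the phenotype is known multiplies their number by a factor of order $d$ in the worst case, and it need not cost any accuracy relative to the best short signature. With independent Gaussian errors the factor tends to exactly $d$ as $k$ grows, and the principal subspace contains everything needed to choose the panel.

We have not determined the exact sizes. In the factor model we conjecture that $(k+1)d-1$ genes always suffice, which would match the simplex example. For general distributions, the leading constant lies between 2 and 4.

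The proof of Theorem 1 uses Brouwer's theorem and gives no efficient algorithm. None should be expected in full generality, since the case $d=1$ already includes approximate subset selection, which is hard under standard complexity assumptions [7]. Finally, our results concern phenotypes driven by the $d$ factors. We have not tested Algorithm 1 on expression data, where that condition will hold only approximately.

## Appendix: Proofs

### A.1 Arbitrary dependence

Theorem 1 requires two lemmas. The first restates [18, Proposition 3.4], and we include a short proof.

**Lemma 1.** *Let $\mathbf P\succ0$ have order at least 2, with $\operatorname{tr}\mathbf P^{-1}\le\beta$. Write $\mathbf P_{-j}$ for $\mathbf P$ without its $j$th row and column. For some $j$, the matrix $\mathbf P'=\mathbf P_{-j}-\mathbf I/\beta$ is positive definite and $\operatorname{tr}\mathbf P'^{-1}\le\beta$.*

*Proof of Lemma 1.* The eigenvalues $\mu_i$ of $\mathbf P^{-1}$ are less than $\beta$. Hence $\mathbf G=(\mathbf P-\mathbf I/\beta)^{-1}$ is positive definite, with eigenvalues $\nu_i=\mu_i/(1-\mu_i/\beta)$. Block inversion gives
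$$\operatorname{tr}\mathbf P'^{-1}=\operatorname{tr}\mathbf G-(\mathbf G^2)_{jj}/\mathbf G_{jj}.$$
Choose $j$ for which the last ratio is at least $\sum\nu_i^2/\sum\nu_i$. Since $\nu_i/\mu_i$ increases with $\nu_i$,
$$\sum\mu_i\sum\nu_i^2-\sum\nu_i\sum\mu_i\nu_i=\frac12\sum_{i,l}\mu_i\mu_l(\nu_i-\nu_l)\Big(\frac{\nu_i}{\mu_i}-\frac{\nu_l}{\mu_l}\Big)\ge0 .$$
Therefore
$$\sum\nu_i-\sum\mu_i=\frac1\beta\sum\mu_i\nu_i\le\frac{\sum\nu_i^2}{\sum\nu_i},$$
and so $\operatorname{tr}\mathbf P'^{-1}\le\sum\mu_i\le\beta$. ∎

**Lemma 2.** *Let $\mathcal V_1,\dots,\mathcal V_L$ be closed subspaces of a real Hilbert space, and let $\mathcal W$ be a subspace of dimension at most $d$. There is $J\subseteq[L]$ with $|J|\le4d-1$ such that*
$$\operatorname{dist}\Big(y,\sum_{l\in J}\mathcal V_l\Big)\le\min_{l\le L}\operatorname{dist}(y,\mathcal V_l)\qquad\text{for all }y\in\mathcal W .$$

*Proof of Lemma 2.* **Step 1: reduction to a matrix inequality.** It is enough to treat finitely many one-dimensional subspaces. To see this, take a dense sequence $y_1,y_2,\dots$ in $\mathcal W$, and let $x_i$ be a nearest point to $y_i$ in $\bigcup_l\mathcal V_l$. The one-dimensional case, applied to the nonzero vectors among $x_1,\dots,x_q$, gives a set $J_q$ that works for $y_1,\dots,y_q$. Some $J$ equals $J_q$ for infinitely many $q$. By continuity, that $J$ works on all of $\mathcal W$.

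So let $x_1,\dots,x_q$ be nonzero, and let $P_T$ project onto the span of $\{x_j:j\in T\}$. We seek $T$ with $|T|\le4d-1$ and
$$\|P_Ty\|^2\ge\langle x_j,y\rangle^2/\|x_j\|^2\qquad(j\in[q],\ y\in\mathcal W). \tag{5}$$
Adding to $y$ a vector orthogonal to all the $x_j$ changes neither side. Passing to a complement in $\mathcal W$ and decreasing $d$, we may assume that $\dim\mathcal W=d$ and that no nonzero $y\in\mathcal W$ is orthogonal to all the $x_j$. If this leaves $\mathcal W=\{0\}$, take $T=\emptyset$.

Let $w_1,\dots,w_d$ be a basis of $\mathcal W$. The $q\times d$ matrix $\boldsymbol\Phi=(\langle x_j,w_l\rangle)$, with rows $\phi_j$, has rank $d$. Fix $\varepsilon>0$ and put
$$\mathbf K=(\langle x_i,x_j\rangle)+\varepsilon\mathbf I,\qquad \mathbf Q_T=\boldsymbol\Phi_T^\top\mathbf K_{TT}^{-1}\boldsymbol\Phi_T .$$
For $y=\sum_l\theta_lw_l$, we have
$$\theta^\top\mathbf Q_T\theta=\max_z\{2z^\top\boldsymbol\Phi_T\theta-z^\top\mathbf K_{TT}z\}\le\|P_Ty\|^2 .$$
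It therefore suffices to find $T$ with $|T|\le4d-1$ and
$$\mathbf Q_T\succeq\phi_j\phi_j^\top/(\mathbf K_{jj}+\varepsilon)\qquad\text{for all }j. \tag{6}$$
One such $T$ recurs along a sequence $\varepsilon\to0$, and it satisfies (5).

**Step 2: an equilibrium.** For $t\in[0,1/\varepsilon]^q$, let $\mathbf D=\operatorname{diag}(\sqrt{t_j})$ and define
$$\mathbf Q(t)=\boldsymbol\Phi^\top\mathbf D(\mathbf{DKD}+\mathbf I)^{-1}\mathbf D\boldsymbol\Phi,\qquad h_j(t)=\lambda_{\max}\Big(\frac{\phi_j\phi_j^\top}{\mathbf K_{jj}+\varepsilon}-\mathbf Q(t)\Big).$$
In statistical terms, $\mathbf Q(t)$ is the explained covariance when the $j$th variable is observed with extra noise of variance $1/t_j$. Restrict the maximum in
$$\theta^\top\mathbf Q(t)\theta=\max_z\{2z^\top\mathbf D\boldsymbol\Phi\theta-z^\top(\mathbf{DKD}+\mathbf I)z\}$$
to the $j$th coordinate. This gives $\mathbf Q(t)\succeq t_j\phi_j\phi_j^\top/(t_j\mathbf K_{jj}+1)$, so $h_j(t)\le0$ whenever $t_j=1/\varepsilon$.

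By Brouwer's theorem, the continuous map
$$t_j\mapsto\min\{1/\varepsilon,\ \max\{0,\ t_j+h_j(t)\}\},\qquad j\in[q],$$
has a fixed point $t$. There $h_j>0$ is impossible, since it would force $t_j=1/\varepsilon$. Also $h_j<0$ forces $t_j=0$. Writing $\mathbf Q=\mathbf Q(t)$, we obtain
$$\mathbf Q\succeq\frac{\phi_j\phi_j^\top}{\mathbf K_{jj}+\varepsilon}\ \text{ for all }j,\qquad \phi_j^\top\mathbf Q^{-1}\phi_j=\mathbf K_{jj}+\varepsilon\ \text{ if }t_j>0. \tag{7}$$
The first relation makes $\mathbf Q$ invertible because $\boldsymbol\Phi$ has rank $d$. The second restates $h_j=0$. By (7), inequality (6) will follow once $\mathbf Q_T\succeq\mathbf Q$.

**Step 3: the spectrum at equilibrium.** Discard the indices with $t_j=0$. On those that remain, put $\widetilde{\mathbf K}=\mathbf{DKD}\succ0$ and $\widetilde{\boldsymbol\Phi}=\mathbf D\boldsymbol\Phi$. This rescaling does not change any $\mathbf Q_T$. Since
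$$\mathbf Q=\widetilde{\boldsymbol\Phi}^\top(\widetilde{\mathbf K}+\mathbf I)^{-1}\widetilde{\boldsymbol\Phi}$$
is invertible, $\widetilde{\boldsymbol\Phi}$ has rank $d$. Hence $\mathbf Q_*:=\widetilde{\boldsymbol\Phi}^\top\widetilde{\mathbf K}^{-1}\widetilde{\boldsymbol\Phi}\succ\mathbf Q$. If at most $4d-1$ indices remain, we take all of them and are done. Otherwise, consider
$$\mathbf N=\widetilde{\mathbf K}-\widetilde{\boldsymbol\Phi}\mathbf Q^{-1}\widetilde{\boldsymbol\Phi}^\top .$$
It has three properties.

- We have $(\mathbf N+\mathbf I)(\widetilde{\mathbf K}+\mathbf I)^{-1}\widetilde{\boldsymbol\Phi}=0$, so $-1$ is an eigenvalue of multiplicity at least $d$.
- Its quadratic form is positive definite on $\ker\widetilde{\boldsymbol\Phi}^\top$, which has codimension $d$. So the multiplicity is exactly $d$, and all the other eigenvalues $\nu_i$ are positive.
- By (7), $\mathbf N_{jj}=-\varepsilon t_j$. The trace is thus negative, and $\sum_i\nu_i\le d$.

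It follows that $\mathbf N^{-1}+2\mathbf I\succ0$ and
$$\operatorname{tr}(\mathbf N^{-1}+2\mathbf I)^{-1}=d+\sum_i\frac{\nu_i}{1+2\nu_i}\le2d .$$

**Step 4: selection.** Apply Lemma 1 a total of $4d-1$ times, starting from $\mathbf N^{-1}+2\mathbf I$ with $\beta=2d$. Let $T$ be the set of deleted indices. The final matrix is $(\mathbf N^{-1})_{T^cT^c}+\mathbf I/(2d)$. It is positive definite and its inverse has trace at most $2d$, so its eigenvalues are at least $1/(2d)$. Therefore
$$(\mathbf N^{-1})_{T^cT^c}\succeq0. \tag{8}$$

Let $\widetilde{\mathbf K}_{\cdot T}$ consist of the columns of $\widetilde{\mathbf K}$ indexed by $T$, and put
$$\mathbf E=\widetilde{\boldsymbol\Phi}-\widetilde{\mathbf K}_{\cdot T}\widetilde{\mathbf K}_{TT}^{-1}\widetilde{\boldsymbol\Phi}_T,\qquad \boldsymbol\Delta=\mathbf Q_*-\mathbf Q_T,\qquad \boldsymbol\Delta_0=\mathbf Q_*-\mathbf Q\succ0 .$$
The rows of $\mathbf E$ indexed by $T$ vanish, and direct multiplication gives
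$$\widetilde{\boldsymbol\Phi}^\top\widetilde{\mathbf K}^{-1}\mathbf E=\mathbf E^\top\widetilde{\mathbf K}^{-1}\mathbf E=\boldsymbol\Delta .$$
The Woodbury identity [9] gives
$$\mathbf N^{-1}=\widetilde{\mathbf K}^{-1}-\widetilde{\mathbf K}^{-1}\widetilde{\boldsymbol\Phi}\,\boldsymbol\Delta_0^{-1}\widetilde{\boldsymbol\Phi}^\top\widetilde{\mathbf K}^{-1}.$$
So (8) yields
$$0\preceq\mathbf E^\top\mathbf N^{-1}\mathbf E=\boldsymbol\Delta-\boldsymbol\Delta\boldsymbol\Delta_0^{-1}\boldsymbol\Delta .$$
The symmetric matrix $\mathbf G=\boldsymbol\Delta_0^{-1/2}\boldsymbol\Delta\boldsymbol\Delta_0^{-1/2}$ therefore satisfies $\mathbf G^2\preceq\mathbf G$, and hence $\mathbf G\preceq\mathbf I$. This says that $\boldsymbol\Delta\preceq\boldsymbol\Delta_0$, or $\mathbf Q_T\succeq\mathbf Q$. ∎

*Proof of Theorem 1.* Work in $L^2$, with $\mathcal W$ spanned by the coordinates of $U$. For each $S\subseteq[p]$, let $\mathcal V_S$ be the space of linear functions of $X_S$, or of all square-integrable functions of $X_S$. In both cases
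$$R_S(\theta)=\sigma_y^2+\operatorname{dist}(U^\top\theta,\mathcal V_S)^2 .$$
Apply Lemma 2 to the spaces with $|S|\le k$, and let $T$ be the union of the chosen sets. Then $|T|\le(4d-1)k$, and $\mathcal V_T$ contains the sum of the chosen spaces. This proves the upper bound.

The lower bound is the example in Section 3.2. It is Gaussian, so the two definitions of risk agree. ∎

### A.2 The factor model

Let $\rho(x)=x$ for $0\le x\le1$ and $\rho(x)=1+\log x$ for $x>1$. Observe that
$$c_j(\mathbf H)=\max\{c\in[0,1]:c\,a_ja_j^\top\preceq\mathbf H\}.$$
Hence $c_j$ is nondecreasing and concave in $\mathbf H$, and $c_j(t\mathbf H)\le t\,c_j(\mathbf H)$ for $t\ge1$. The map $\Psi_T$ inherits these three properties in the semidefinite order.

**Lemma 3.** *Let $\kappa>0$ and $\mathbf B\succ0$. The equation $\kappa\mathbf H=\mathbf B+\Psi_T(\mathbf H)$ has a unique solution $\mathbf H\succ0$, and this solution minimizes*
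$$\kappa\log\det\mathbf H+\operatorname{tr}(\mathbf B\mathbf H^{-1})+\sum_{j\in T}\rho(\ell_j(\mathbf H)). \tag{9}$$
*If $\mathbf G\succ0$ satisfies $\kappa\mathbf G\preceq\mathbf B+\Psi_T(\mathbf G)$, then $\mathbf G\preceq\mathbf H$.*

*Proof of Lemma 3.* Expression (9) is at least $\sum_i\{\kappa\log h_i+\lambda_{\min}(\mathbf B)/h_i\}$, where the $h_i$ are the eigenvalues of $\mathbf H$. It therefore attains its minimum at some $\mathbf H\succ0$. Because $\rho'(x)=1/\max\{1,x\}$, the first-order condition is the stated equation.

Now let $\mathbf H$ be any solution, let $\mathbf G$ be as in the statement, and let $t$ be the least number with $\mathbf G\preceq t\mathbf H$. If $t>1$, then
$$\kappa\mathbf G\preceq\mathbf B+\Psi_T(t\mathbf H)\preceq\mathbf B+t\Psi_T(\mathbf H)=t\kappa\mathbf H-(t-1)\mathbf B\prec t\kappa\mathbf H,$$
contrary to the choice of $t$. So $\mathbf G\preceq\mathbf H$. Applying this to two solutions gives uniqueness. ∎

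From now on, $\kappa=k+\frac12$. Write $f_T(\mathbf H)$ for (9) with $\mathbf B=\varepsilon\mathbf I$, and let $F(T)=\min_{\mathbf H}f_T(\mathbf H)$.

**Lemma 4.**

*(a) If $j\notin T$ and $\ell_j(\mathbf H_k(T))>1$, then $F(T+j)>F(T)+1$.*

*(b) If $|T|\ge(k+\frac32)d$ and $i\in T$ minimizes $\ell_i(\mathbf H_{k+3/2}(T))$, then $F(T)-F(T-i)<(k+\frac32)d/|T|$.*

*Proof of Lemma 4.* For (a), suppose that $F(T+j)\le F(T)+1$. We show that $\ell_j(\mathbf H_k(T))\le1$. Put $\mathbf H^+=\mathbf H_\kappa(T+j)$. Since
$$F(T+j)=f_T(\mathbf H^+)+\rho(\ell_j(\mathbf H^+))\ge F(T)+\rho(\ell_j(\mathbf H^+)),$$
we have $\ell_j(\mathbf H^+)\le1$.

For $t\in[0,1]$, let $\mathbf G_t$ be the solution in Lemma 3 for the set $T$ and $\mathbf B=\varepsilon\mathbf I+t\,a_ja_j^\top$. It attains the minimum in
$$g(t)=\min_{\mathbf H}\{f_T(\mathbf H)+t\,\ell_j(\mathbf H)\}.$$
Clearly $g(0)=F(T)$. Since $c_j(\mathbf H^+)=1$, uniqueness gives $\mathbf G_1=\mathbf H^+$, and so $g(1)=F(T+j)$. For $t'<t$, optimality gives
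$$(t-t')\,\ell_j(\mathbf G_t)\le g(t)-g(t')\le(t-t')\,\ell_j(\mathbf G_{t'}).$$
Thus $\ell_j(\mathbf G_t)$ is monotone in $t$, and
$$\int_0^1\ell_j(\mathbf G_t)\,dt=g(1)-g(0)\le1 .$$

By concavity of $\Psi_T$, the average $\bar{\mathbf G}=(\mathbf G_t+\mathbf G_{1-t})/2$ satisfies
$$\kappa\bar{\mathbf G}\preceq\varepsilon\mathbf I+\tfrac12a_ja_j^\top+\Psi_T(\bar{\mathbf G}).$$
Lemma 3 gives $\bar{\mathbf G}\preceq\mathbf G_{1/2}$. The function $\ell_j$ is nonincreasing and convex [19], so
$$\ell_j(\mathbf G_{1/2})\le\tfrac12\{\ell_j(\mathbf G_t)+\ell_j(\mathbf G_{1-t})\}.$$
Integrating over $t$ shows that $\ell_j(\mathbf G_{1/2})\le1$, that is, $a_ja_j^\top\preceq\mathbf G_{1/2}$. Consequently
$$k\mathbf G_{1/2}=\varepsilon\mathbf I+\Psi_T(\mathbf G_{1/2})+\tfrac12(a_ja_j^\top-\mathbf G_{1/2})\preceq\varepsilon\mathbf I+\Psi_T(\mathbf G_{1/2}).$$
Lemma 3 at level $k$ now gives $a_ja_j^\top\preceq\mathbf G_{1/2}\preceq\mathbf H_k(T)$, as required.

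For (b), let $\mathbf G=\mathbf H_{k+3/2}(T)$. Multiply its defining equation (4) by $\mathbf G^{-1}$ and take traces:
$$(k+\tfrac32)d=\varepsilon\operatorname{tr}\mathbf G^{-1}+\sum_{j\in T}\min\{1,\ell_j(\mathbf G)\}.$$
Thus $\ell_i(\mathbf G)<(k+\frac32)d/|T|\le1$. In particular $a_ia_i^\top\preceq\mathbf G$, so
$$\kappa\mathbf G=\varepsilon\mathbf I+\Psi_{T-i}(\mathbf G)+(a_ia_i^\top-\mathbf G)\preceq\varepsilon\mathbf I+\Psi_{T-i}(\mathbf G).$$
By Lemma 3, $\mathbf G\preceq\mathbf H':=\mathbf H_\kappa(T-i)$. Since $\rho(x)\le x$,
$$F(T)\le f_T(\mathbf H')=F(T-i)+\rho(\ell_i(\mathbf H'))\le F(T-i)+\ell_i(\mathbf G).\qquad∎$$

*Proof of Theorem 2.* The lower bounds come from Section 3.1. For $d=1$ they both equal $k$.

By Lemma 4, each iteration of Algorithm 1 increases $F$ by strictly more than
$$1-\frac{(k+\frac32)d}{m+1}\ \ge0. \tag{10}$$
No set can recur, so the algorithm stops with an $\varepsilon$-certificate.

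Take $m=\lceil(k+\frac32)d\rceil-1$ and let $\varepsilon\to0$. Along a subsequence, the output $T$ is constant and the certificates converge, since they are bounded. The limit is a $0$-certificate. Proposition 1 and (2) show that $T$ is $k$-sufficient. ∎

*Proof of Theorem 3.* The preceding proof gives a panel of the stated size with a $0$-certificate $(\mathbf H,c)$. By Section 2.2, it can be chosen from the column span of $\mathbf A$ alone.

We use a standard conversion [8, 10]. If $\mathbf C^\top\mathbf C\preceq\mathbf B^\top\mathbf B$, then $\mathbf C=\mathbf{LB}$ for some $\mathbf L$ of operator norm at most 1. Given $W\sim\mathrm N(\mathbf Bu,\mathbf I)$ and an independent standard normal vector $\xi$, we then have
$$\mathbf LW+(\mathbf I-\mathbf{LL}^\top)^{1/2}\xi\sim\mathrm N(\mathbf Cu,\mathbf I).$$
The conversion does not require knowledge of $u$.

Condition on $(U,Y)=(u,y)$. By (3),
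$$\mathbf M_T=k\mathbf H+\sum_{j=1}^p(1-c_j)a_ja_j^\top .$$
We can therefore convert $X_T$ into mutually independent variables
$$W_1,\dots,W_k\sim\mathrm N(\mathbf H^{1/2}u,\mathbf I_d),\qquad W_j'\sim\mathrm N\big(\sqrt{1-c_j}\,a_j^\top u,\,1\big)\quad(j\in[p]).$$

Now run the rule, assuming without loss of generality that it never repeats a query. Suppose its $i$th query is gene $j$. Since $c_ja_ja_j^\top\preceq\mathbf H$, we can convert $W_i$ into $W''\sim\mathrm N(\sqrt{c_j}\,a_j^\top u,1)$. Answer the query with
$$\sqrt{c_j}\,W''+\sqrt{1-c_j}\,W_j' .$$
Neither $W_i$ nor $W_j'$ has been used before. Given all earlier queries and answers, this answer is therefore $\mathrm N(a_j^\top u,1)$, exactly as $X_j$ would be. By induction, the simulated and real decisions have the same conditional distribution given $(U,Y)$. ∎

*Proof of Theorem 4.* For $m=\lfloor(k+\frac32)d\rfloor$, the quantity (10) is at least $1/(2m+2)$. Since $\rho(x)\le x$ and $\widehat{\mathbf V}_T^\top\widehat{\mathbf V}_T\preceq\mathbf I$, evaluating $f_T$ at $(1+\varepsilon)\mathbf I/\kappa$ gives
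$$F(T)\le\kappa d\log\frac{1+\varepsilon}\kappa+\kappa d=F(\emptyset)+\kappa d\log(1+1/\varepsilon).$$
This proves the bound on the number of iterations.

Let $\mathbf O=\widehat{\mathbf V}^\top\mathbf A$. Then $\|\mathbf O\|_{\mathrm{op}}\le\lambda_1$, and
$$\|\mathbf A-\widehat{\mathbf V}\mathbf O\|_F=\|(\mathbf{VV}^\top-\widehat{\mathbf V}\widehat{\mathbf V}^\top)\mathbf A\|_F\le\lambda_1\delta .$$
For $|S|\le k$ and $u\in\mathbb R^d$, Proposition 1 applied to $\widehat{\mathbf V}$ gives
$$\|\mathbf A_Su\|\le\|\widehat{\mathbf V}_S\mathbf Ou\|+\lambda_1\delta\|u\|\le\|\widehat{\mathbf V}_T\mathbf Ou\|+\lambda_1(\delta+\sqrt\varepsilon)\|u\|\le\|\mathbf A_Tu\|+\eta\|u\| .$$
By the triangle inequality in $\mathbb R^2$,
$$\big(\|u\|^2+\|\mathbf A_Su\|^2\big)^{1/2}\le(1+\eta)\big(\|u\|^2+\|\mathbf A_Tu\|^2\big)^{1/2}.$$
Thus $\mathbf I+\mathbf M_S\preceq(1+\eta)^2(\mathbf I+\mathbf M_T)$, and (2) gives the risk bound.

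For the last claim, recall that $\mathrm N(\mu,\mathbf I)$ and $\mathrm N(\mu',\mathbf I)$ are within total variation distance $\|\mu-\mu'\|/2$. Put $X'=\widehat{\mathbf V}\mathbf OU+e$. The laws of $(X,U,Y)$ and $(X',U,Y)$ are then within distance
$$\tfrac12\,\mathbb E\|(\mathbf A-\widehat{\mathbf V}\mathbf O)U\|\le\tfrac12\lambda_1\delta .$$

Apply the proof of Theorem 3 with loadings $\widehat{\mathbf V}$, factors $\mathbf OU$ and the $\varepsilon$-certificate. It reproduces the rule on $X'$ exactly, given $X'_T$ and one further conditionally independent observation $W_0\sim\mathrm N(\sqrt\varepsilon\,\mathbf OU,\mathbf I_d)$.

Replacing $W_0$ by pure noise costs at most $\frac12\lambda_1\sqrt{\varepsilon d}$. Replacing $X'$ by $X$, once in the rule and once in the simulation, costs at most $\lambda_1\delta$ in all. The total is at most $\eta/2$. ∎
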